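# Nearly Tight Simplex Counts for Small-Signal $\mathcal L_2$-Gain Analysis of Identical Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous piecewise affine (CPA) storage functions reduce $\mathcal L_2$-gain analysis to a convex program whose size is proportional to the number of simplexes in a triangulation. This paper bounds how small that number can be. Suppose that a locally zero-state observable system with $2k$ states linearizes to $k$ identical damped oscillators, whose eigenvalue $\lambda$ satisfies $Q=|\mathrm{Im}\,\lambda|/|\mathrm{Re}\,\lambda|\ge2$. Then every CPA storage function that certifies a finite gain near the origin needs at least $(Q/(5+10\log Q))^k$ simplexes. Neither convexity nor mesh regularity is assumed. If the input matrix vanishes at the origin, $(5Q)^k$ simplexes suffice on a small enough region. The lower bound follows from a count of the faces of invariant polyhedra, proved with pluripotential theory.

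## I. INTRODUCTION

A storage function that satisfies a Hamilton–Jacobi inequality (HJI) bounds the $\mathcal L_2$-gain of a nonlinear system [15]. Strong, Lavaei and Bridgeman [1], building on [2], [3], search for a CPA storage function by imposing a linear matrix inequality (LMI) at each vertex of each simplex. A CPA barrier function from [2] then supplies the admissible input amplitude. The approach has since been extended to dissipativity [4]. Its cost is set by the number of simplexes, which one might hope to reduce through sharper error bounds, a better region or an adapted mesh.

Known results leave much room for this. A convex polygon invariant under one oscillator needs about $\pi Q$ edges, by the eigenvalue bound of Dmitriev and Dynkin [5], and regular polygons attain this (see [6]). A related planar count appears in [7]. For switched systems, Ahmadi and Jungers [8] show that the number of facets admits no bound in terms of the dimension. For a single linear system, I know of no earlier lower bound that grows faster than linearly in $Q$. Counting vertices or affine pieces cannot give one, since either count can be made $O(kQ)$ for $k$ oscillators.

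This paper shows that the costs of identical oscillators multiply when simplexes are counted. Every invariant polyhedron of $k$ such oscillators, convex or not, needs at least $(cQ/\log Q)^k$ boundary simplexes, where $Q\ge2$ and $c>0$ is absolute. Under an observability assumption, the bound passes to every CPA solution of the HJI near the origin, however that solution is found or verified. A construction shows that the exponent $k$ is optimal for the program of [1, Thm. 4]. A similar bound holds on closed level sets away from the origin, provided that the drift there is sufficiently close to that of the oscillators.

The proof borrows two ideas from complex analysis. The Monge–Ampère measure of a piecewise linear function lives on faces of middle dimension, as in Kazarnovskii's pseudovolume [9]. Its density there is the volume of a set of normal derivatives, as in Bedford and Taylor [10]. The new step is to show that invariance makes these sets small.

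## II. PRELIMINARIES

The space $\mathbb C^k$ is identified with $\mathbb R^{2k}$, with real inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Logarithms are natural, and $u^*$ is the upper semicontinuous regularization of $u$. Put

$$\Lambda(Q)=\frac{Q}{1+2\log Q},\qquad m(Q)=\Big\lfloor\frac{\pi}{\arctan(1/Q)}\Big\rfloor+1 .$$

For $Q\ge2$, one has $m(Q)\le\pi\sqrt{1+Q^2}+1\le5Q$.

### A. CPA Functions

A *triangulation* $\mathcal T$ is a finite set of $n$-simplexes in $\mathbb R^n$ that meet in common faces. Its union is a *polyhedron*, which need not be convex. The simplexes containing the origin form $\mathcal T_0$. A *CPA function* $V$ is continuous and affine on each $\sigma\in\mathcal T$, with gradient $\nabla V_\sigma$. Along a $C^1$ curve $x(t)$, its upper Dini derivative is at most $\max_{\sigma\ni x(t)}\nabla V_\sigma^\top\dot x(t)$.

The *ratio* of an eigenvalue $-a+i\omega$ with $a>0$ is $|\omega|/a$. A *$(k,Q)$-matrix* is a real $2k\times2k$ matrix similar to multiplication by $\omega(-1/Q+i)$ on $\mathbb C^k$, for some $\omega>0$. The next lemma is the classical polygon construction (compare [6]).

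**Lemma 1.** *Let $A$ be Hurwitz, with $r$ real eigenvalues and $k$ conjugate pairs of ratios $Q_1,\dots,Q_k$, counted with multiplicity. There is a convex, positively homogeneous, positive definite function $\Gamma$ that is linear on each of $2^r\prod_jm(Q_j)$ simplicial cones. These cones form a complete fan with $2r+\sum_jm(Q_j)$ rays. On each cone, $\nabla\Gamma^\top Ax\le-\kappa\Gamma(x)$ for some $\kappa>0$.*

*Proof.* For one mode $\dot z=(-a+i\omega)z$, divide $\mathbb C$ into $m=m(|\omega|/a)$ equal sectors. On the sector centered at angle $\vartheta$, use the function $\ell=\mathrm{Re}(e^{-i\vartheta}z)$. There, $\dot\ell\le(-a+|\omega|\tan(\pi/m))\ell$, and the coefficient is negative. For a real mode, use the absolute value. Sum these functions in real Jordan coordinates, scaled to make the nilpotent part sufficiently small. ∎

### B. Storage Functions

Consider

$$\dot x=f(x)+G(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\tag{1}$$

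where $f,G,h\in C^2$, $f(0)=0$ and $h(0)=0$. Let $A$ be the Jacobian of $f$ at $0$. The constraints in [1] are designed to ensure the HJI

$$\nabla V_\sigma^\top f(x)+\frac{1}{2\gamma^2}|G(x)^\top\nabla V_\sigma|^2+\frac12|h(x)|^2\le0\qquad\forall x\in\sigma .\tag{2}$$

The system is *locally zero-state observable* if $u=0$ gives $y\not\equiv0$ for all sufficiently small $x(0)\ne0$.

### C. Extremal Functions

Let $\mathcal P$ be the class of plurisubharmonic (psh) functions on $\mathbb C^k$ with $u\le\log^+|z|+O(1)$. For smooth $u$, the Monge–Ampère measure is

$$\mathrm{MA}(u)=k!\,(2/\pi)^k\det(\partial^2u/\partial z_j\partial\bar z_l)\,d\mathrm{vol}\tag{3}$$

in any complex affine coordinates. It extends to locally bounded psh functions. For compact $K$, let $E_K=\sup\{u\in\mathcal P:u\le0\text{ on }K\}$. The following published results are used.

**(F1)** [11, Chs. 3–5]. If $E_K^*=0$ on $K$, then $E_K$ is continuous and lies in $\mathcal P$. Moreover, $\mu_K=\mathrm{MA}(E_K)$ is a probability measure on $K$ that gives no mass to complex hyperplanes. Uniform convergence of continuous psh functions implies weak convergence of their Monge–Ampère measures. For the unit ball, $E_K=\log^+|z|$.

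**(F2)** [12]. Call $\tau=\mathrm{co}\{v_0,\dots,v_k\}$ *totally real* if the vectors $v_l-v_0$, $l\ge1$, form a complex basis. If $b_0(z),\dots,b_k(z)$ are the complex barycentric coordinates of $z$, then $E_\tau(z)=\mathrm{arccosh}\sum_l|b_l(z)|$.

**(F3)** [13, Prop. 2.1, Cor. 3.6, rescaled]. Let $\phi$ be smooth, with $\phi(z)\ge c|z|-C$ for some $c>0$. Then $U_\phi=\sup\{u\in\mathcal P:u\le\phi\}$ is a continuous member of $\mathcal P$, and $D_\phi=\{U_\phi=\phi\}$ is compact. The probability measure $\mu_\phi=\mathrm{MA}(U_\phi)$ equals $1_{D_\phi}\mathrm{MA}(\phi)$.

**(F4)** [14, Thm. A]. Let $B$ be a closed ball, let $N=\binom{\nu+k}{k}$, and let $\Delta(z_1,\dots,z_N)=\det[z_j^\alpha]_{j\le N,\,|\alpha|\le\nu}$. Choose points that maximize $\log|\Delta|-\nu\sum_j\phi(z_j)$ on $B^N$. As $\nu\to\infty$, their empirical measures converge weakly to the Monge–Ampère measure of $(\sup\{u\in\mathcal P:u\le\phi\text{ on }B\})^*$.

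Each point of a polyhedron $K\subset\mathbb C^k$ lies in a totally real simplex $\tau\subset K$, and $E_K\le E_\tau$. Thus (F1) applies to every polyhedron. The next lemma is a standard kind of first-variation identity.

**Lemma 2.** *For $\phi$ as in (F3) and $\lambda\in\mathbb C$,*

$$\int\langle\nabla\phi(z),\lambda z\rangle\,d\mu_\phi=\frac{k}{k+1}\,\mathrm{Re}\,\lambda .$$

*Proof.* If $u\in\mathcal P$ and $u\le\phi$ on the unit ball, then $u\le\max_{|z|\le1}\phi+\log^+|z|$. Hence $u<\phi$ for $|z|\ge R$, with $R>1$ independent of $u$. Take $B=\{|z|\le R\}$. The envelope in (F4) is then $U_\phi$.

Take a maximizing configuration and vary only $z_j$. After adding a constant, $\nu^{-1}\log|\Delta|$ is a member of $\mathcal P$ that lies below $\phi$ on $B$ and touches it at $z_j$. Therefore $|z_j|<R$.

The polynomial $\Delta$ is homogeneous of degree $\sum_{|\alpha|\le\nu}|\alpha|=N\nu k/(k+1)$. Multiply all points by $e^{t\lambda}$ and differentiate at $t=0$ to get

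$$\frac1N\sum_j\langle\nabla\phi(z_j),\lambda z_j\rangle=\frac{k}{k+1}\,\mathrm{Re}\,\lambda .$$

Now let $\nu\to\infty$. ∎

## III. MAIN RESULTS

The first part of this section counts the faces of an invariant polyhedron. The second applies the count to storage and barrier functions and gives the upper bound.

### A. Face Bounds

**Theorem 1.** *Let $A_0$ be a $(k,Q)$-matrix with $Q\ge2$. Let $K\subset\mathbb R^{2k}$ be a nonempty polyhedron with $e^{tA_0}K\subset K$ for all $t\ge0$. Every finite simplicial complex $\mathcal S$ with union $\partial K$ has at least*

$$\frac{\Lambda(Q)^k}{2(k+1)}$$

*faces of dimension $k$. It has at least $(\Lambda(Q)/5)^k$ faces of dimension $2k-1$.*

The proof places a probability measure near the $k$-dimensional faces. The flow crosses $\partial K$ only inward, and Lemma 2 makes the average crossing rate less than $1/Q$. At least half of the mass therefore sits where this rate is at most $2/Q$. A single flat face can hold very little of that half.

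*Proof.* After a linear change of coordinates and a rescaling of time, the flow is $\dot z=\lambda z$, with $\lambda=-\varepsilon+i$ and $\varepsilon=1/Q$.

*Step 1: A smooth function with small average decay.* Take $\Gamma$ from Lemma 1 and put

$$d(z)=\min_{a\in K}\Gamma(z-a).$$

This function is Lipschitz and comparable to the distance from $K$. Since $K$ is invariant and $\Gamma$ decreases along the flow, $d(e^{t\lambda}z)\le d(z)$ for $t\ge0$. Thus, wherever $d$ is differentiable,

$$\langle\nabla d(z),\lambda z\rangle\le0 .\tag{4}$$

Let $\rho_\delta$ be a standard nonnegative mollifier of radius $\delta$. For $M>0$, define

$$\phi=M\,d*\rho_\delta,\qquad s(z)=-\langle\nabla\phi(z),\lambda z\rangle .$$

There is a constant $C$, independent of $M$ and $\delta$, with $|\phi-Md|\le CM\delta$ and, by (4), $s\ge-CM\delta$. Lemma 2 gives $\int s\,d\mu_\phi=\varepsilon k/(k+1)$. Apply Markov's inequality to $s+CM\delta$. For fixed $M$ and all small $\delta$, this gives

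$$\mu_\phi\{s\le2\varepsilon\}\ge\tfrac12 .\tag{5}$$

Since $\phi\le CM\delta$ on $K$, one has $U_\phi\le E_K+CM\delta$. Conversely, for each $\theta>0$, the inequality $E_K-\theta\le Md$ holds everywhere once $M$ is large. Then $U_\phi\ge E_K-\theta-CM\delta$. By (F1),

$$\mu_\phi\to\mu_K\quad\text{weakly as }M\to\infty\text{ and }M\delta\to0 .\tag{6}$$

*Step 2: The mass gathers at totally real $k$-faces.* Let $\tau\in\mathcal S$ have direction space $T_\tau$. Near a relative interior point $a$ of $\tau$, the set $K$ agrees with $a+C_\tau$. Here $C_\tau$ is a finite union of polyhedral cones, independent of $a$, with $C_\tau+T_\tau=C_\tau$. Hence, near $a$,

$$d(z)=d_\tau(z-a),\qquad d_\tau(v)=\min_{c\in C_\tau}\Gamma(v-c).$$

The function $d_\tau$ is invariant under translation by $T_\tau$ and is linear on each of finitely many polyhedral cones.

Call $\tau$ *active* if it is a totally real $k$-simplex. If $\dim\tau\ge k$ and $\tau$ is not active, then $T_\tau$ contains a complex line. For small $\delta$, the function $\phi$ is invariant along that line in a fixed ball about $a$. Its complex Hessian is singular there, so $\mu_\phi$ vanishes on the ball by (F3). The same holds near interior points of $K$.

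The faces of dimension less than $k$ lie in finitely many complex hyperplanes. Fix $\theta>0$ and choose an open neighborhood $O$ of these faces with $\mu_K(\overline O)<\theta$.

For an active face $\tau=\mathrm{co}\{v_0,\dots,v_k\}$, use coordinates

$$z=v_0+\sum_{l=1}^k(\xi_l+iy_l)(v_l-v_0),\qquad \xi_0=1-\sum_{l=1}^k\xi_l .$$

Cover $\tau\setminus O$ by an open tube $\mathcal U_\tau=\{\xi\in X_\tau,\ |y|<r_\tau\}$, where $X_\tau$ is relatively compact in the open simplex $\{\xi_0,\dots,\xi_k>0\}$. Take $r_\tau$ so small that $d=d_\tau(y)$ near $\overline{\mathcal U_\tau}$.

The set $O$, these tubes and finitely many of the balls above cover $K$. This open cover does not depend on $M$ or $\delta$. By (6), there is an $M$ such that $\mu_\phi(\bigcup_\tau\mathcal U_\tau)\ge1-2\theta$ for all small $\delta$. Fix this $M$. By (5),

$$\sum_{\tau\text{ active}}\mu_\phi\big(\mathcal U_\tau\cap\{s\le2\varepsilon\}\big)\ge\tfrac12-2\theta\tag{7}$$

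for all small $\delta$.

*Step 3: The measure near one face.* Fix an active $\tau$ and put $Y=y/\delta$. By homogeneity of $d_\tau$, in the tube and for small $\delta$,

$$\phi=\delta\,w(Y),$$

where $w$ is a mollification of $Md_\tau$ that does not depend on $\delta$. By (3) and (F3),

$$d\mu_\phi=1_{D_\phi}\,\frac{k!}{(2\pi)^k}\det\nabla^2w(Y)\,d\xi\,dY .\tag{8}$$

The determinant in (8) has compact support. Indeed, near any unit vector $Y_0$, the derivative of $d_\tau$ in the direction $Y_0$ is the constant $d_\tau(Y_0)$. By homogeneity, this holds on a conical neighborhood of $Y_0$. By compactness of the sphere, for large $|Y|$ the region averaged in $w(Y)$ lies inside one such neighborhood. Then $\nabla^2w(Y)Y_0=0$.

Take any sequence $\delta_j\to0$, with corresponding functions $\phi_j$ and $s_j$. Call $(\xi,Y)\in X_\tau\times\mathbb R^k$ *persistent* if the point with coordinates $\xi+i\delta_jY$ lies in $D_{\phi_j}\cap\{s_j\le2\varepsilon\}$ for infinitely many $j$. The reverse Fatou lemma gives

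$$\limsup_j\mu_{\phi_j}\big(\mathcal U_\tau\cap\{s_j\le2\varepsilon\}\big)\le\frac{k!}{(2\pi)^k}\iint_{\text{persistent}}|\det\nabla^2w|\,d\xi\,dY .\tag{9}$$

*Step 4: Constraints on persistent points.* Let $(\xi,Y)$ be persistent. Write

$$\eta=\nabla w(Y),\qquad \eta_0=0,\qquad r_l=\max_{0\le l'\le k}\eta_{l'}-\eta_l\quad(0\le l\le k).$$

The claims are:

- (i) The tangent plane of $w$ at $Y$ lies below $w$ everywhere.
- (ii) $\sum_l\xi_lr_l\le2\varepsilon$.
- (iii) $\sum_l\xi_lr_l^2\le2$.

Pass to the subsequence that witnesses persistence. In the tube coordinates, put $u_j(\zeta)=\delta_j^{-1}U_{\phi_j}(\xi+\delta_j\zeta)$. These functions are psh and satisfy $u_j(iY)=w(Y)$. On each compact set, $u_j(\zeta)\le w(\mathrm{Im}\,\zeta)$ for large $j$. Define

$$u=(\limsup_ju_j)^*,\qquad \psi=\Big(\sup_{b\in\mathbb R^k}u(\cdot+b)\Big)^*.$$

The function $\psi$ is psh, independent of $\mathrm{Re}\,\zeta$, and not identically $-\infty$. It is therefore a finite convex function of $\mathrm{Im}\,\zeta$. It satisfies $\psi\le w$ and $\psi(Y)=w(Y)$, so its only subgradient at $Y$ is $\eta$. Thus

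$$w(Y)+\eta^\top(Y'-Y)\le\psi(Y')\le w(Y')\qquad\forall Y'\in\mathbb R^k,\tag{10}$$

which proves (i).

For (ii), let $p$ be the Euclidean gradient of $\phi_j$ at the point $\xi+i\delta_jY$. It does not depend on $j$, and

$$\langle p,v_l-v_0\rangle=0,\qquad\langle p,i(v_l-v_0)\rangle=\eta_l .$$

Hence $q_l=-\langle p,\lambda v_l\rangle$ satisfies $q_l=q_0-\eta_l$.

Each $q_l$ is nonnegative. To see this, let $p'$ be the gradient of $d_\tau$ at a point of differentiability $v\in\mathbb C^k$. For $a$ in the relative interior of $\tau$ and small $t>0$, it is also the gradient of $d$ at $a+tv$. Apply (4), let $t\to0$, and then let $a\to v_l$. This gives $\langle p',\lambda v_l\rangle\le0$, and $p$ is $M$ times an average of such vectors $p'$.

It follows that $q_0\ge\max_l\eta_l$, so $q_l\ge r_l$. The values of $s_j$ at the chosen points converge to $\sum_l\xi_lq_l$, which proves (ii).

For (iii), note that $U_{\phi_j}\le CM\delta_j$ on $\tau$, so $U_{\phi_j}\le E_\tau+CM\delta_j$ everywhere. Extend vectors $\zeta$ and $Y'$ by a zeroth entry that makes their entries sum to zero, and put $\|Y'\|_\xi^2=\sum_{l=0}^kY_l'^2/\xi_l$. Then

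$$\sum_{l=0}^k|\xi_l+\delta\zeta_l|=1+\tfrac12\delta^2\|\mathrm{Im}\,\zeta\|_\xi^2+O(\delta^3).$$

By (F2), $\delta^{-1}E_\tau(\xi+\delta\zeta)\to\|\mathrm{Im}\,\zeta\|_\xi$. Hence $\psi(Y')\le CM+\|Y'\|_\xi$. Combining this with (10) and scaling $Y'$ to infinity gives $\eta^\top Y'\le\|Y'\|_\xi$ for all $Y'$.

Choose $Y'_l=\xi_l(\eta_l-\bar\eta)$, where $\bar\eta=\sum_l\xi_l\eta_l$. The result is $\sum_l\xi_l(\eta_l-\bar\eta)^2\le1$. The vectors $(r_l)$ and $(\eta_l)$ have the same variance under the weights $\xi_l$. Together with (ii), this gives $\sum_l\xi_lr_l^2\le1+4\varepsilon^2\le2$.

*Step 5: The volume estimate.* Almost every $\eta$ is the gradient of $w$ at no more than one point satisfying (i). This is because such points are subgradients at $\eta$ of the convex conjugate of $w$, which is differentiable almost everywhere on its domain. By the area formula, the integral in (9) is at most the volume of

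$$\mathcal R=\{(\xi,\eta):\ \xi_0,\dots,\xi_k\ge0,\ \text{(ii) and (iii) hold}\}.$$

Split $\mathcal R$ into $k+1$ parts according to the index $l_0$ with $r_{l_0}=0$. On each part, the affine change to the variables $(\xi_l,r_l)_{l\ne l_0}$ preserves volume. These variables are nonnegative, and (ii) and (iii) imply

$$\sum_{l\ne l_0}\xi_l\Big(1+\frac{Qr_l}{2}+\frac{r_l^2}{2}\Big)\le3 .$$

Integrating first in $\xi$ bounds the volume of each part by $(3J)^k/k!$, where

$$J=\int_0^\infty\frac{dr}{1+Qr/2+r^2/2}\le\int_0^Q\frac{dr}{1+Qr/2}+\int_Q^\infty\frac{2\,dr}{r^2}\le\frac{2}{\Lambda(Q)} .$$

The last inequality uses $1+Q^2/2\le Q^2$. The right side of (9) is therefore at most

$$(k+1)\Big(\frac{3J}{2\pi}\Big)^k\le(k+1)\Lambda(Q)^{-k}.$$

Insert this in (7) and let $\theta\to0$. There are at least $\Lambda(Q)^k/(2(k+1))$ active faces.

Finally, $\partial K$ has pure dimension $2k-1$, and a $(2k-1)$-simplex has $\binom{2k}{k+1}$ faces of dimension $k$. It remains to check that

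$$2(k+1)\binom{2k}{k+1}=2k\binom{2k}{k}\le5^k .$$

The left side equals $4$ for $k=1$ and $24$ for $k=2$. From $k$ to $k+1$ it grows by the factor $4+2/k$, which is at most $5$ for $k\ge2$. ∎

### B. $\mathcal L_2$-gain Analysis

**Theorem 2.** *Let (1) be locally zero-state observable. Suppose that $A$ is Hurwitz and has an eigenvalue of ratio $Q\ge2$ and geometric multiplicity at least $k$. Let $\mathcal T$ triangulate a neighborhood of the origin. If a CPA function satisfies (2) on $\mathcal T_0$ for some finite $\gamma>0$, then*

$$|\mathcal T_0|\ge(\Lambda(Q)/5)^k\quad\text{if }n=2k,\qquad|\mathcal T_0|\ge\frac{(\Lambda(Q)/5)^k}{n!}\quad\text{in general.}$$

The bound does not involve $\gamma$, the size of the region or any error term. On a triangulation below this threshold, no sound CPA test of (2) can return a finite gain.

*Proof.* Set $u=0$. Trajectories that start close enough to the origin stay in $\bigcup\mathcal T_0$ and converge to $0$. By (2) and observability,

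$$V(x(0))-V(0)\ge\frac12\int_0^\infty|y|^2dt>0$$

for all small $x(0)\ne0$. Let $L$ be the positively homogeneous function that agrees with $V-V(0)$ near the origin. It is positive definite. In particular, it is not linear on any line through $0$, so the origin is a vertex of $\mathcal T$.

For $x\in\sigma\in\mathcal T_0$ and $0<t\le1$, (2) gives $\nabla V_\sigma^\top f(tx)\le0$. Dividing by $t$ and letting $t\to0$ yields $\nabla V_\sigma^\top Ax\le0$. Hence the polyhedron $K=\{L\le1\}$ is invariant under $e^{tA}$ for $t\ge0$. The cones over the members of $\mathcal T_0$ divide $\partial K$ into $|\mathcal T_0|$ simplexes. If $n=2k$, then $A$ is a $(k,Q)$-matrix and Theorem 1 applies.

In general, $A$ acts as a $(k,Q)$-matrix on an invariant subspace $E$ of dimension $2k$. The boundary of $K\cap E$ in $E$ is a polyhedral complex with at most $|\mathcal T_0|$ maximal cells, each with at most $n$ facets. Barycentric subdivision divides each cell into at most $n!$ simplexes. Apply Theorem 1 to $K\cap E$. ∎

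**Theorem 3.** *Let $n=2k$, and let $A_0$ be a $(k,Q)$-matrix with $Q\ge2$. Let $V$ be CPA on a triangulation $\mathcal T$, which need not cover the origin, and let $c$ differ from all vertex values of $V$. Let $K$ be a nonempty compact set whose boundary lies in the interior of $\bigcup\mathcal T$, and which agrees with $\{V\le c\}$ near $\partial K$. Suppose that one of the following holds throughout each simplex $\sigma$ that meets $\partial K$:*

- *(a) $\nabla V_\sigma^\top A_0x\le0$.*
- *(b) The HJI (2) holds, and $|f(x)-A_0x|\le\gamma^{-1}|h(x)|\min_{|p|=1}|G(x)^\top p|$.*

*Then at least $(\Lambda(Q)/20)^k$ simplexes meet $\partial K$.*

When $f(x)=A_0x$, case (a) applies to the barrier functions of [2], at generic closed level sets inside the shell where they decrease. A quadratic storage function near the origin, as in [1, Thm. 5], therefore leaves the cost of the barrier step in place.

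Case (b) applies to the CPA part of a storage function whenever that part contains such a level set. If $G=I$ and $h(x)=x$, it allows any drift within $|x|/\gamma$ of $A_0x$. This includes weakly coupled and slightly detuned oscillators.

*Proof.* In case (b), (2) and the arithmetic–geometric mean inequality give

$$\nabla V_\sigma^\top f\le-\gamma^{-1}|G^\top\nabla V_\sigma|\,|h|\le-|\nabla V_\sigma|\,|f-A_0x|,$$

so (a) holds. Thus $V$ is nonincreasing along $\dot x=A_0x$ near $\partial K$, and $K$ is invariant under this flow.

Since $c$ is not a vertex value, $V$ has no local extremum at level $c$. Hence $K$ is the closure of its interior, and $\partial K$ agrees with $\{V=c\}$ near $\partial K$. Each section $\sigma\cap\{V=c\}$ is connected, so $\partial K$ is a union of such sections and $K$ is a polyhedron.

Each section has dimension $2k-1$ and is combinatorially a product of two simplexes, as are all its faces. Order the vertices of the sections. Triangulate recursively by coning each face from its first vertex over the facets that miss that vertex. There are at most two such facets, so each section yields at most $2^{2k-1}<4^k$ simplexes. Theorem 1 completes the proof. ∎

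**Theorem 4.** *Let $G(0)=0$, and let $A$ be as in Lemma 1. For every $\alpha>1/4$, there is a triangulation of a sufficiently small neighborhood of the origin, with*

$$2^r\prod_{j=1}^km(Q_j)\ \text{ simplexes}\qquad\text{and}\qquad1+2r+\sum_{j=1}^km(Q_j)\ \text{ vertices},$$

*on which a CPA function satisfies both (2) and the constraints of [1, Thm. 4], with $\gamma^2=\alpha$.*

*Proof.* Take $V=\Gamma$ on $\{\Gamma\le t\}$, triangulated by the cones of Lemma 1. The gradients of $V$ do not depend on $t$. The left side of (2) is at most $-\kappa\Gamma(x)+O(|x|^2)$, which is nonpositive on the region for small $t$.

Choose the gradient and Hessian bounds in [1] independently of small $t$. The interpolation coefficients $c_{i,j}$ of [1] are $O(t^2)$. At each nonzero vertex, the LMI then has the form

$$\begin{bmatrix}a&b^\top\\ b&-H\end{bmatrix}\preceq0,\qquad H=\mathrm{diag}\big((2\alpha-\tfrac12)I,\ \tfrac32I,\ 2I\big)\succ0,$$

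with $a\le-\kappa t+O(t^2)$ and $b=O(t)$. The Schur complement $a+b^\top H^{-1}b$ is negative for small $t$. ∎

Theorems 2 and 4 determine the worst-case exponent. Fix $n\ge2$, and consider the locally zero-state observable systems with $G(0)=0$, $A$ Hurwitz and all ratios at most $Q$. Optimize the region, the triangulation and the storage function for each system. As $Q\to\infty$, the worst-case number of simplexes needed to certify a finite gain is

$$Q^{\lfloor n/2\rfloor+o(1)} .$$

## IV. NUMERICAL EXAMPLE

Take $k$ uncoupled copies of the second pendulum in [1], with friction coefficient $b\in(0,2)$:

$$\ddot\vartheta_j=-\sin\vartheta_j-b\dot\vartheta_j+\dot\vartheta_ju_j,\qquad y_j=\dot\vartheta_j .$$

The system is locally zero-state observable, and $Q=\sqrt{4-b^2}/b$. The total energy divided by $b$ satisfies the HJI wherever $\max_j|\dot\vartheta_j|\le b\gamma$, so a smooth certificate is immediate.

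The table evaluates Theorems 2 and 4 at $Q=1000$, where $b\approx0.002$ and $m(Q)=3142$. The planar bound gives about $3\times10^3$ for every $k$.

| $k$ | Simplexes necessary | Simplexes sufficient | Vertices sufficient |
|---|---|---|---|
| 4 | $3.3\times10^4$ | $9.8\times10^{13}$ | 12,569 |
| 6 | $6.0\times10^6$ | $9.7\times10^{20}$ | 18,853 |
| 10 | $2.0\times10^{11}$ | $9.4\times10^{34}$ | 31,421 |

The number of unknown vertex values can grow linearly in $k$, but the number of LMIs must grow exponentially. The constants have not been optimized. The lower bound is exponential in $k$ for all $Q\ge50$, and it says nothing about the heavily damped case $b=1$ used in [1].

## V. DISCUSSION

For $k$ identical oscillators under the hypotheses of Theorems 2 and 4, the smallest CPA certificate has between $(Q/(5+10\log Q))^k$ and $(5Q)^k$ simplexes. Better error bounds, nonconvex storage functions and adapted meshes can together save at most a factor $O(\log Q)$ per oscillator over the polygon construction. A larger saving requires another representation, such as sums of low-dimensional functions that are never jointly triangulated, or curved pieces in both the storage and the barrier function.

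Two questions remain open. The first is whether the logarithm, which enters in Step 5 through mass near the boundary of a face, can be removed. The second is whether a product bound holds for well-separated frequencies, since Step 4 uses that the flow is multiplication by a single complex number.
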